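# The Logarithmic Cost of Martingale Methods for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For degenerate U-statistics of order $d\ge2$ with bounded, possibly varying, kernels, the best constant in Burkholder's inequality in $L^p$, $p\ge 2$, is shown to be $(1+d^{-1}\log p)^{d-1}$, up to a factor exponential in $d$. The lower bound holds however the variables are ordered. At level $e^{-u}$, the worst-case ratio between the threshold of Houdré and Reynaud-Bouret and its symmetric version is shown to be of order $\log u$. For fixed $d$, the corresponding ratio is of order $(\log u)^{\lfloor d/2\rfloor}$.

*Mathematics Subject Classification.* 60E15, 60G42, 47A30.
*Key words and phrases.* U-statistics, martingale transforms, triangular truncation, Poisson integrals.

## 1. Introduction

The purpose of this paper is to measure what is lost when a degenerate U-statistic is treated as a martingale. For decoupled statistics of order two, Giné, Latała and Zinn [9] proved an exponential inequality with four regimes, which Adamczak [1] extended to every order. Such bounds, like the recent ones for chaoses in [17], reach ordinary U-statistics through the decoupling theorem of [8], and they then involve norms of the *symmetric* kernel. Houdré and Reynaud-Bouret [12] obtained an inequality of the same shape, with explicit constants, by a martingale argument, and they proposed to carry this argument to higher orders. Their norms are those of the kernel *restricted to ordered indices*.

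The two inequalities are not equivalent. We give a quadratic form in random signs which exceeds $11u$ with probability at most $e^{-u}$, while the thresholds of [12] are at least $4u\log u$. For bounded kernels of a fixed order $d$, the largest ratio between the ordered and the symmetric thresholds is of order $(\log u)^{\lfloor d/2\rfloor}$ (Theorem 3.1).

Our main results concern the method itself. Brackets, conditional absolute moments and bounds on the jumps do not change when the martingale increments are multiplied by signs. For $d\geq 2$ and $u\ge2$ we construct a statistic of order $d$, bounded by one, such that *for every ordering of the variables* some choice of signs makes it reach
$$20^{1-d}\Big(1+\frac{\log u}{d}\Big)^{d-1}$$
with probability at least $e^{-u}$ (Theorem 4.1). No inequality based on these quantities can avoid this loss. We then prove a matching upper bound on moments, up to a factor $K^d$ with $K$ absolute (Theorem 4.2). Burkholder's constant $p-1$ [6] is thus replaced, for fixed $d$, by a constant of order $(\log p)^{d-1}$. As in [12], the kernels may depend on the indices, and our examples use this freedom.

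The closest earlier work concerns the triangular projection of $n\times n$ matrices. Its norm is of order $\log n$, by the Hilbert matrix and a dyadic decomposition (Kwapień and Pełczyński [14]; the constant $1/\pi$ is in [3]). An example of Bourgain, reported in [16], shows that decoupling cannot be reversed for nonsymmetric vector-valued quadratic forms. At order two and for a prescribed ordering, our examples adapt this classical phenomenon. What appears to be new is the exact growth in $p$ and $d$, with no dependence on $n$, its persistence under reordering, and the exponent $\lfloor d/2\rfloor$. The upper bounds use Hitczenko's inequalities [10], [11], and dyadic partitions adapted to the test functions, an idea of Christ and Kiselev [7].

## 2. Background

Let $T_1,\dots,T_n$ be independent real random variables, let $\mathcal F_i=\sigma(T_1,\dots,T_i)$, and let $d\ge2$. A degenerate U-statistic of order $d$ is a sum
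$$U=\sum_{S\subset\{1,\dots,n\},\ |S|=d}g_S(T_S),\tag{2.1}$$
where $T_S=(T_i)_{i\in S}$, the $g_S$ are bounded Borel functions, and $\mathbb E(g_S(T_S)\mid T_j,\ j\ne i)=0$ for all $i\in S$. Its martingale increments and its transforms by deterministic signs are
$$X_i=\sum_{\max S=i}g_S(T_S),\qquad U^v=\sum_{i=1}^nv_iX_i,\quad v\in\{-1,1\}^n.$$
Note that $U^v$ is again of the form (2.1).

*Throughout, $K$ denotes an absolute constant and $K_d$ a constant depending only on $d$. Both may change from line to line. The $\varepsilon_i$ are independent symmetric signs.*

We use the following standard way of extracting coefficients (compare [13]).

**Lemma 2.1.** *Let $\Phi(\theta)=\sum_{k=0}^d\theta^kw_k$ take values in a normed space. Then $\sum_k\|w_k\|\le(4e)^d\sup_{0\le\theta\le1}\|\Phi(\theta)\|$.*

**Proof.** Interpolate at the points $j/d$, $0\le j\le d$. The absolute values of the coefficients of the $j$th Lagrange polynomial add up to at most $2^dd^d/(j!(d-j)!)$. The sum over $j$ is $4^dd^d/d!\le(4e)^d$. □

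All our examples are built on the Hilbert matrix $H_{ij}=(i-j+\frac12)^{-1}$, $1\le i,j\le m$. It satisfies
$$\|H\|_{\ell^2\to\ell^2}\le\pi,\qquad\|H\|_{\ell^d\to\ell^d}\le4d.\tag{2.2}$$
The first bound is Hilbert's inequality. For the second, convolution with $k^{-1}\mathbf 1_{k\neq0}$ has norm $\pi\cot(\pi/2d)\le2d$ on $\ell^d(\mathbb Z)$ by [4], and this sequence is at $\ell^1$-distance $4$ from $(k+\frac12)^{-1}$. On the other hand, $h_i=\sum_{j\le i}H_{ij}\ge1+\log i$, so that
$$\frac1m\sum_{i=1}^mh_i\ge\log m.\tag{2.3}$$

## 3. Exponential Inequalities with Ordered Norms

Equip $\mathcal X=\{1,\dots,n\}\times\mathbb R$ with $\mu=\sum_i\delta_i\otimes\mathcal L(T_i)$. The symmetric kernel $g$ of $U$ is the function on $\mathcal X^d$ whose value at $((i_a,t_a))_{a\le d}$ is that of $g_{\{i_1,\dots,i_d\}}$ at $T_{i_a}=t_a$ if the indices are distinct, and zero otherwise. The ordered kernel is $g^\downarrow=g\,\mathbf 1_{i_1>\dots>i_d}$.

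For a partition $\mathcal P$ of $I\subset\{1,\dots,d\}$ and $h\in L^2(\mathcal X^I)$, let
$$\|h\|_{\mathcal P}=\sup\Big\{\int h\prod_{J\in\mathcal P}\varphi_J(\xi_J)\,d\mu^{\otimes I}:\ \|\varphi_J\|_2=1\Big\},$$
with $\|h\|_{\mathcal P}=|h|$ when $I$ is empty. For bounded $h$ on $\mathcal X^d$, let
$$N_u(h)=\max_{I,\mathcal P}\ u^{d-|I|+|\mathcal P|/2}\sup_{\xi_{I^c}}\|h(\cdot,\xi_{I^c})\|_{\mathcal P}.$$
Together with [8], the inequalities of [9] and [1] give $\mathbb P(|U|>K_dN_u(g))\le K_de^{-u}$ for $u\ge2$. Clearly $N_u(g)\le d!\,N_u(g^\downarrow)$. For $d=2$,
$$N_u(g^\downarrow)=\max(C\sqrt u,\ Du,\ Bu^{3/2},\ Au^2),$$
where $A,B,C,D$ are the parameters of [12]. In particular, $C$ is the $L^2$ norm of $g^\downarrow$ and $D$ is its operator norm. Up to constants, $N_u(g^\downarrow)$ is therefore the threshold of [12, Theorem 3.4]. Our first result compares the two thresholds.

**Theorem 3.1.** *For $u\ge2$, let $\rho_d(u)$ be the supremum of $N_u(g^\downarrow)/N_u(g)$ over all nonzero statistics (2.1). Then*
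$$K_d^{-1}(\log u)^{\lfloor d/2\rfloor}\le\rho_d(u)\le K_d(\log u)^{\lfloor d/2\rfloor}.$$
*Moreover, $|\rho_2(u)-\pi^{-1}\log u|\le K$.*

Although $g^\downarrow$ is defined by $d-1$ inequalities, only $\lfloor d/2\rfloor$ logarithms appear. This comes from the following lemma.

**Lemma 3.2.** *Let $(\mathcal X,\mu)$ be any finite measure space and let $\tau:\mathcal X\to\mathbb R$ be measurable, with null level sets. Write $\tau_a=\tau(\xi_a)$ and $\Delta=\{\tau_1>\dots>\tau_d\}$. For $h\in L^2(\mathcal X^d)$, let $M_u(h)=\max_{\mathcal P}u^{|\mathcal P|/2}\|h\|_{\mathcal P}$, the maximum being over the partitions of $\{1,\dots,d\}$. Then, for $d\geq1$ and $u\ge2$,*
$$M_u(\mathbf 1_\Delta h)\le K_d(\log u)^{\lfloor d/2\rfloor}M_u(h).$$

**Proof. [Lemma 3.2]** Let $L=\lceil\log_2u\rceil$ and $q=\lfloor d/2\rfloor$. We show by induction on $|\mathcal P|$ that $u^{|\mathcal P|/2}\|\mathbf 1_\Delta h\|_{\mathcal P}\le K_dL^qM_u(h)$. When $|\mathcal P|=1$ the norm is that of $L^2$, and this is clear.

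Fix $\mathcal P$, whose blocks we call colours, and fix $\varphi=\prod_J\varphi_J$ with $\|\varphi_J\|_2=1$. Under the probability $\varphi^2d\mu^{\otimes d}$, coordinates of different colours are independent. Let $G$ be the average of the distribution functions of $\tau_1,\dots,\tau_d$, and let $s_a=G(\tau_a)$. Since $G$ is continuous, each $s_a$ has a density bounded by $d$ on $[0,1]$. Write $a\sim_\ell b$ if $s_a$ and $s_b$ lie in the same dyadic interval of length $2^{-\ell}$, and $a\succ_\ell b$ if the interval of $s_a$ is strictly to the right of that of $s_b$.

Let $[\psi]$ be the norm of multiplication by $\psi$ with respect to $\|\cdot\|_{\mathcal P}$. It is subadditive and submultiplicative. It is at most $\sup|\psi|$ if $\psi$ depends only on coordinates of one colour. Moreover, whatever the partition,
$$[\mathbf 1_{a\sim_\ell b}]\le1,\qquad[\mathbf 1_{a\succ_\ell b}]\le\ell.\tag{3.1}$$
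Indeed, give independent signs to the intervals. Then $\mathbf 1_{a\sim_\ell b}$ is the mean of the product of the signs at $s_a$ and at $s_b$. The second bound follows by summing over the first binary digit at which $s_a$ and $s_b$ differ.

Let $\Theta$ be the set where $a\sim_Lb$ holds for no pair of different colours. By inclusion–exclusion, $1-\mathbf 1_\Theta$ is a signed sum of at most $K_d$ nonempty products of indicators $\mathbf 1_{a\sim_Lb}$ of such pairs. In each product choose one factor, with $a\in J$ and $b\in J'$. The function $\varphi_J\varphi_{J'}\mathbf 1_{a\sim_Lb}$ has $L^2$ norm at most $\sqrt{d/u}$. Merging $J$ with $J'$, and using (3.1) for the other factors, we get
$$\Big|\int h\mathbf 1_\Delta(1-\mathbf 1_\Theta)\varphi\Big|\le\frac{K_d}{\sqrt u}\max_{|\mathcal P'|=|\mathcal P|-1}\|\mathbf 1_\Delta h\|_{\mathcal P'}.\tag{3.2}$$

Next, let $\Theta_\ell$ be the set where no class of $\sim_\ell$ contains three colours. These sets increase with $\ell$, and $\Theta\subset\Theta_L$. We claim that $\psi_\ell=\mathbf 1_{\Delta\cap\Theta\cap\Theta_\ell}$ satisfies
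$$[\psi_\ell]\le K_d(\ell+1)^dL^q,\qquad0\le\ell\le L.\tag{3.3}$$
On $\Delta$, the classes of $\sim_\ell$ are segments of consecutive integers. Hence $\psi_\ell$ is a sum, over the divisions of $\{1,\dots,d\}$ into segments $Z$ with at most two colours each, of products of the following factors:

- $\mathbf 1_{a\sim_\ell a+1}$, when $a$ and $a+1$ are in the same segment;
- $\mathbf 1_{a\succ_\ell a+1}$, when they are not;
- $\mathbf 1_\Theta\mathbf 1_{\Delta_Z}$ for each $Z$, where $\Delta_Z$ is the set on which $(\tau_a)_{a\in Z}$ is strictly decreasing.

By inclusion–exclusion, $[\mathbf 1_\Theta]\le K_d$. Split $Z$ by colour into $Z_1$ and $Z_2$, with $0\le|Z_1|\le|Z_2|$. For $a\in Z_1$, let $a^-$ and $a^+$ be the nearest elements of $Z_2$ before and after $a$. On $\Theta$,
$$\mathbf 1_{\Delta_Z}=\mathbf 1_{\Delta_{Z_1}}\mathbf 1_{\Delta_{Z_2}}\prod_{a\in Z_1}\big(\mathbf 1_{a\succ_La^+}-\mathbf 1_{a\succ_La^-}\big),$$
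where the first term of the difference is $1$ if $a^+$ does not exist, and the second is $0$ if $a^-$ does not exist. So $[\mathbf 1_\Theta\mathbf 1_{\Delta_Z}]\le K_dL^{\lfloor|Z|/2\rfloor}$. Since $\sum_Z\lfloor|Z|/2\rfloor\le q$, (3.3) follows.

Finally, if $a,b,c$ have three different colours, summing over the $2^\ell$ intervals gives, for every $h'$,
$$\Big|\int h'\,\mathbf 1_{a\sim_\ell b\sim_\ell c}\,\varphi\Big|\le2^\ell(d2^{-\ell})^{3/2}\|h'\|_{\mathcal P}.$$
By inclusion–exclusion and (3.1), $|\int h'(1-\mathbf 1_{\Theta_\ell})\varphi|\le K_d2^{-\ell/2}\|h'\|_{\mathcal P}$. Now $\mathbf 1_{\Delta\cap\Theta}=\psi_0+\sum_{\ell=1}^L\psi_\ell(1-\mathbf 1_{\Theta_{\ell-1}})$, and so
$$\Big|\int h\mathbf 1_{\Delta\cap\Theta}\,\varphi\Big|\le K_dL^q\|h\|_{\mathcal P}\sum_{\ell\ge0}(\ell+1)^d2^{-\ell/2}.$$
Together with (3.2), this completes the induction. □

**Proof. [Theorem 3.1]** Replace $\mathcal X$ by $\mathcal X\times[0,1)$, with Lebesgue measure on the new factor, and let $\tau(i,t,s)=i+s$. The norms are unchanged, and $g^\downarrow=\mathbf 1_\Delta g$. When $\xi_{I^c}$ is fixed, the section of $\Delta$ is either empty or is $\Delta_I$ with each $\tau_a$, $a\in I$, confined to an interval. Confining a coordinate increases none of the norms. Lemma 3.2, applied to each section, thus gives the upper bound.

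For $d=2$, only $D$ can exceed its symmetric counterpart, the operator norm $D_*$ of $g$. Given $\varphi$, define $s_1,s_2$ as above and cut $[0,1]$ into $k=\lceil u\rceil$ equal intervals. The region where $s_1$ and $s_2$ lie in the same interval contributes at most $C\sqrt{2/k}$ to $\int g^\downarrow\varphi$. The rest is a value, at two unit vectors, of the strictly triangular part of a $k\times k$ matrix of norm at most $D_*$. By [3], triangular truncation of such matrices has norm at most $\pi^{-1}\log k+K$. Hence $Du\le(\pi^{-1}\log u+K)N_u(g)$.

For the lower bound we may assume $u\ge4$, since $\rho_d\ge1/d!$. Let $m=\lfloor u/2\rfloor$. Divide $2mM$ independent signs into consecutive groups of size $M$. Call the sums of the groups, divided by $\sqrt M$, successively $x_1,y_1,\dots,x_m,y_m$, and set
$$U_0=\sum_{i,j=1}^mH_{ij}y_ix_j.\tag{3.4}$$
Let $U$ be the product of $q=\lfloor d/2\rfloor$ independent copies of $U_0$ placed one after another, and of one further normalized group if $d$ is odd.

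To each group $w$ corresponds the function $e_w(i,t)=M^{-1/2}\operatorname{sgn}(t)\mathbf 1_{i\in w}$, and these functions are orthonormal. The kernel $g$ is the sum of the $d!$ coordinate permutations of a tensor $h$. This tensor is the product of $q$ factors $\sum H_{ij}e_{y_i}\otimes e_{x_j}$ and, for odd $d$, of one $e_w$. Since $|e_w|\le M^{-1/2}$, the terms of $N_u(g)$ with $|I|<d$ tend to zero as $M\to\infty$.

By (2.2), the norm of $h$ for the partition into singletons is at most $\pi^q$. A unit vector of $(\mathbb R^m)^{\otimes r}$ is a sum of $m^{r-1}$ orthogonal elementary tensors, whose norms add up to at most $m^{(r-1)/2}$. Hence $\|h\|_{\mathcal P}\le\pi^qm^{(d-|\mathcal P|)/2}$, and for large $M$,
$$N_u(g)\le d!\,\pi^qu^{d/2}.$$
Now test $g^\downarrow$ against the extra $e_w$, if there is one, and then, from the last copy to the first, against $m^{-1/2}\sum_ie_{y_i}$ and $m^{-1/2}\sum_je_{x_j}$. As $y_i$ comes after $x_j$ exactly when $j\le i$, (2.3) gives $N_u(g^\downarrow)\ge u^{d/2}(\log m)^q$.

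When $d=2$, the kernel $g$ has operator norm $\|H\|\le\pi$ and $L^2$ norm at most $\pi\sqrt{2m}$. So $N_u(g)\le\pi u$ for large $M$, and $\rho_2(u)\ge\pi^{-1}\log m$. □

The case of order two can be made explicit. Let $u\ge2$ be an integer and take $m=M=u$ in (3.4), so that $n=2u^2$. Then
$$A=2/u,\qquad B\le\pi/\sqrt u,\qquad C\le\pi\sqrt u,\qquad D\ge\log u.$$
Whatever their free parameter, Theorems 3.1 and 3.4 of [12] have thresholds at least $4Du\ge4u\log u$. However, $|U_0|\le\frac\pi2\sum_i(x_i^2+y_i^2)$, and $\mathbb Ee^{x_i^2/4}\le\sqrt2$ by comparison with Gaussian moments. Therefore
$$\mathbb P(|U_0|\ge11u)\le2^ue^{-11u/(2\pi)}<e^{-u}.\tag{3.5}$$

## 4. Martingale Transforms

One might hope to remove the logarithm by a finer martingale inequality, or by revealing the variables in a better order. We now show that some loss is unavoidable, and that for $d\geq3$ it is larger than in Theorem 3.1. Let
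$$\lambda_d(u)=\Big(1+\frac{\log u}d\Big)^{d-1}.$$

**Theorem 4.1.** *Let $d\ge2$ and $u\ge2$. There is a degenerate U-statistic $U$ of order $d$, in i.i.d. variables taking finitely many values, with $|U|\le1$ and with the following property. For every ordering of the variables, the corresponding increments $X_k$ are conditionally symmetric, and there are deterministic signs $v_k$ such that*
$$\mathbb P\Big(\sum_kv_kX_k\ge20^{1-d}\lambda_d(u)\Big)\ge e^{-u}.\tag{4.1}$$

**Proof.** If $\log u<12d$, the level in (4.1) is at most one, and a product of $d$ signs will do. Otherwise, let $m=\lfloor u^{1/3}/d\rfloor$ and $n=dm$. Then $\log m\ge\frac13\log u-\log(2d)\ge\frac14\log u$, so
$$\frac{\log m}{4d}\ge\frac1{20}\Big(1+\frac{\log u}d\Big).\tag{4.2}$$
Name the coordinates of $z\in\mathbb R^n$ successively
$$x_1^1,\dots,x_1^{d-1},y_1,\ \dots,\ x_m^1,\dots,x_m^{d-1},y_m,$$
and consider the multilinear polynomial
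$$P(z)=\frac1{m(4d)^{d-1}}\sum_{i=1}^my_i\prod_{l=1}^{d-1}(Hx^l)_i.$$
Hölder's inequality, (2.2) and the arithmetic–geometric mean inequality give
$$|P(z)|\le\frac1m\|y\|_{\ell^d}\prod_l\|x^l\|_{\ell^d}\le\frac1n\sum_{k=1}^n|z_k|^d.\tag{4.3}$$

The additive form of this bound allows us to superpose one copy of $P$ for each ordering. Let the $T_i=(\varepsilon_i,\omega_i)$ be independent and uniform on $\{-1,1\}\times\mathfrak S_n$, a finite set which we identify with a subset of $\mathbb R$. For each permutation $\sigma\in\mathfrak S_n$, put
$$z_k^\sigma=\varepsilon_{\sigma(k)}\mathbf 1_{\omega_{\sigma(k)}=\sigma},\qquad\text{and let}\qquad U=\sum_{\sigma\in\mathfrak S_n}P(z^\sigma).$$
Every monomial involves $d$ distinct variables $T_i$ and is odd in each of their signs. So $U$ is of the form (2.1), and its increments are conditionally symmetric in every ordering. Each $T_i$ produces exactly one nonzero $z_k^\sigma$, so (4.3) gives $|U|\le1$.

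Now order the variables as $T_{\nu(1)},\dots,T_{\nu(n)}$, and consider the outcome at which $T_i=(1,\nu)$ for all $i$. Its probability is $(2\,n!)^{-n}\ge e^{-n^3}\ge e^{-u}$. At this outcome $z^\nu=(1,\dots,1)$ and $z^\sigma=0$ for $\sigma\ne\nu$, whence
$$X_{di}=\frac{h_i^{d-1}}{m(4d)^{d-1}},\qquad1\le i\le m.$$
Choose the $v_k$ so that $v_kX_k=|X_k|$ at this outcome. By Jensen's inequality and (2.3), $\sum_kv_kX_k\ge(\log m/4d)^{d-1}$ there. We conclude by (4.2). □

The increments of $U$ and of $U^v$ have the same absolute values and the same conditional laws. Suppose that a threshold $t(U)$ satisfies $\mathbb P(U\ge t(U))<e^{-u}$ for all statistics of order $d$, and is unchanged by signs, as are thresholds computed from the parameters of [12]. Then $t(U)>20^{1-d}\lambda_d(u)$ for the statistic above, in every ordering, although $|U|\le1$.

We now show that this loss is the largest possible.

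**Theorem 4.2.** *For $d\ge2$ and $p\ge2$, let $\beta_d(p)$ be the least constant such that $\|U^v\|_p\le\beta_d(p)\|U\|_p$ for all $n$, all statistics (2.1) and all signs $v$. Then*
$$e^{-1}20^{1-d}\lambda_d(p)\le\beta_d(p)\le K^d\lambda_d(p).$$

The proof is first carried out for a real polynomial
$$f=f(\varepsilon)=\sum_{|S|=d}a_S\varepsilon_S,\qquad\varepsilon_S=\prod_{i\in S}\varepsilon_i,$$
with the filtration of the signs. Let us recall three known results.

**(Hitczenko's domination inequality [11])** Let $(\eta_i)$ and $(\tilde\eta_i)$ be adapted sequences with the same conditional laws given the past. Assume that, given some $\sigma$-field, the $\tilde\eta_i$ are independent and still have these conditional laws. Then $\|\sum\eta_i\|_p\le K\|\sum\tilde\eta_i\|_p$ for all $p\ge1$. In particular, by Khintchine's inequality, if each $Y_i$ is $\varepsilon_i$ times a predictable variable, then
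$$\Big\|\sum Y_i\Big\|_p\le K\sqrt p\,\Big\|\Big(\sum Y_i^2\Big)^{1/2}\Big\|_p.\tag{4.4}$$

**(Lower bound for Rademacher sums [10])** If $p\ge2$ and $|a_1|\ge|a_2|\ge\cdots$, then $\sqrt p\,(\sum_{i>p}a_i^2)^{1/2}\le K\|\sum a_i\varepsilon_i\|_p$. Hence, for all real $a_i$,
$$\sqrt p\,\Big(\sum a_i^2\Big)^{1/2}\le K\Big\|\sum a_i\varepsilon_i\Big\|_p+p\max_i|a_i|.\tag{4.5}$$

**(Bonami's inequality [5])** For $f$ as above and $p\ge2$, $\|f\|_{2p}\le3^{d/2}\|f\|_p$.

We also need two lemmas.

**Lemma 4.3.** *If the $\zeta_i$ are predictable and complex, with $|\zeta_i|\le1$, then $\|f(\zeta_1\varepsilon_1,\dots,\zeta_n\varepsilon_n)\|_p\le(8e)^d\|f\|_p$.*

**Proof.** Suppose first that $\zeta$ is real. Let $\eta_i=\operatorname{sgn}(\zeta_i-\omega_i)$, where the $\omega_i$ are new independent uniform variables on $[-1,1]$. Given $\omega$, the $\eta_i$ are predictable signs, so $(\eta_i\varepsilon_i)$ has the law of $(\varepsilon_i)$. Given $\varepsilon$, they are independent with means $\zeta_i$. Thus $f(\zeta\varepsilon)=\mathbb E(f(\eta\varepsilon)\mid\varepsilon)$ has norm at most $\|f\|_p$.

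In general, by homogeneity, the polynomial $\theta\mapsto f((\operatorname{Re}\zeta+\theta\operatorname{Im}\zeta)\varepsilon)$ has norm at most $2^d\|f\|_p$ on $[0,1]$. Apply Lemma 2.1 and evaluate at $\theta=\sqrt{-1}$. □

Given an integer $L\ge1$, a *labelling* is a predictable sequence $b_1\le\dots\le b_n$ with values in $\{0,\dots,2^L-1\}$. It divides the indices into random blocks. Let $\operatorname{top}(S)$ be the set of elements of $S$ with the largest label. Write $X_i=X_i'+X_i''$, where $X_i'$ collects the terms of $X_i$ with $|\operatorname{top}(S)|=1$. Both parts are $\varepsilon_i$ times a predictable variable. Set
$$R_b=\sum_{i:\,b_i=b}X_i'',\qquad\Gamma=(8e)^d\binom{L+d-1}{d-1}.$$

**Lemma 4.4.** *For every labelling and all deterministic signs $v_i$ and $s_b$,*
$$\Big\|\sum_iv_iX_i'\Big\|_p\le\Gamma\|f\|_p,\qquad\Big\|\sum_bs_bR_b\Big\|_p\le\Gamma\|f\|_p.$$

**Proof.** Fix $1\le r\le d$ and predictable complex $c_i$ of modulus one. Write labels as binary words $w=w_1\cdots w_L$, most significant digit first, and let $w|\ell=w_1\cdots w_{\ell-1}$. Introduce independent auxiliary variables: $z_w$, uniform on the unit circle, for each word of length less than $L$, and $\omega_w$, uniform on the $r$th roots of unity, for each word of length $L$. Let $\mathbb E'$ be the expectation in these variables.

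Let $\mathbf k=(k_1,\dots,k_L)$ be nonnegative integers with sum $d-r$. Call $\ell$ active if $k_\ell>0$. Call an index $i$ with label $w$ high if $w_\ell=1$ for all active $\ell$. Define
$$\zeta_i^{\mathbf k}=\begin{cases}c_i\,\omega_w\prod_\ell\bar z_{w|\ell}^{\,k_\ell}&\text{if $i$ is high,}\\[2pt] z_{w|\ell}^{\,r}&\text{otherwise, $\ell$ being the first active position with $w_\ell=0$.}\end{cases}$$
We claim that, for $|S|=d$ and for every value of $\varepsilon$,
$$\sum_{\mathbf k}\mathbb E'\prod_{i\in S}\zeta_i^{\mathbf k}=\mathbf 1_{|\operatorname{top}(S)|=r}\prod_{i\in\operatorname{top}(S)}c_i.\tag{4.6}$$

If $S$ has $j$ high elements, the total degree of the product in the $z$'s is $r(d-j)-(d-r)j=d(r-j)$. So its mean vanishes unless $j=r$. Averaging over the $\omega$'s then forces the $r$ high elements to have a common label $w$. In that case the mean is the product of their $c_i$ if, for every active $\ell$, exactly $k_\ell$ of the other elements carry $z_{w|\ell}^{\,r}$, and it is zero otherwise. An index which is not high carries this variable precisely when its label begins with $w_1\cdots w_{\ell-1}0$.

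The mean is therefore nonzero exactly when $S$ consists of $r$ elements with a common label $w$ and, for each $\ell$, of $k_\ell$ elements whose label is smaller than $w$ and first differs from it at $\ell$. (This condition itself forces $w_\ell=1$ for active $\ell$.) It holds for exactly one $\mathbf k$ if $|\operatorname{top}(S)|=r$, and for none otherwise. This proves (4.6).

Multiplying by $a_S\varepsilon_S$ and summing, we obtain
$$\sum_{|\operatorname{top}(S)|=r}a_S\varepsilon_S\prod_{i\in\operatorname{top}(S)}c_i=\sum_{\mathbf k}\mathbb E'f(\zeta^{\mathbf k}\varepsilon).$$
For fixed auxiliary variables $\zeta^{\mathbf k}$ is predictable, so each term on the right has norm at most $(8e)^d\|f\|_p$ by Lemma 4.3. Over all $r$, there are $\binom{L+d-1}{d-1}$ vectors $\mathbf k$. For the first inequality take $r=1$ and $c_i=v_i$. For the second, let $c_i$ be a fixed $r$th root of $s_{b_i}$, and sum over $r\ge2$. □

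**Proof. [Theorem 4.2]** The lower bound follows from Theorem 4.1 with $u=p$.

For the upper bound, consider first $f$ as above, with $\|f\|_p=1$. Let $m=2^{L-2}$, where $L$ is chosen so that
$$m\ge(16\cdot3^d\,p\,\Gamma)^2.\tag{4.7}$$
The binomial expansion of $(1+\frac18)^{L+d-1}$ gives $\binom{L+d-1}{d-1}\le9^{d-1}(9/8)^L$. Since $(9/8)^2<2$, (4.7) holds for some $L\le K(d+\log p)$. For this choice,
$$\Gamma\le(8e)^d\Big(\frac{e(L+d-1)}{d-1}\Big)^{d-1}\le K^d\lambda_d(p).$$
It thus suffices to prove that $\|f^v\|_p\le K\Gamma$.

For $j\le i$, let $X_i^{[j]}$ collect the terms of $X_i$ for which $S$ meets $[j,i)$. Let $\tau_0=0$. With $j=\tau_{k-1}+1$, let $\tau_k$ be the first $i\in[j,n]$ such that
$$\Big|\sum_{l=j}^{i-1}X_l^{[j]}\Big|+|X_i^{[j]}|>\frac1p,$$
and let $\tau_k=\infty$ if there is none. Since $|X_i^{[j]}|$ is $\mathcal F_{i-1}$-measurable, so is the event $\{\tau_k=i\}$.

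We first show that $E=\{\tau_m<\infty\}$ can be neglected. Use the labelling $b_i=\#\{1\le k\le m:\tau_k<i\}$, whose block $k-1$ is $(\tau_{k-1},\tau_k]$ for $k\le m$. If $\tau_k<\infty$, at least one of the two values of $\varepsilon_{\tau_k}$ makes $|R_{k-1}|>1/p$. So the $\mathcal F_{\tau_k}$-measurable event
$$\{\tau_k=\infty\}\cup\{|R_{k-1}|>1/p\}$$
has probability at least $1/2$ given $\mathcal F_{\tau_{k-1}}$, where $\mathcal F_\infty=\mathcal F_n$. By the Azuma–Hoeffding inequality, at least $m/4$ of these $m$ events occur, except with probability at most $e^{-m/8}$. On $E$ this implies $\sum_bR_b^2\ge m/(4p^2)$.

Averaging Lemma 4.4 over the signs $s_b$ gives $\|(\sum_bR_b^2)^{1/2}\|_p\le\Gamma$. By Markov's inequality and (4.7),
$$\mathbb P(E)\le e^{-m/8}+\Big(\frac{2p\Gamma}{\sqrt m}\Big)^p\le2(8\cdot3^d)^{-p}\le(4\cdot3^d)^{-p}.$$
Bonami's inequality, applied to $f^v$, now yields
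$$\|f^v\mathbf 1_E\|_p\le\|f^v\|_{2p}\,\mathbb P(E)^{1/(2p)}\le\tfrac12\|f^v\|_p.\tag{4.8}$$

From now on we use the finer labelling
$$b_i=\#\{1\le k\le m:\tau_k<i\}+\#\{1\le k\le m:\tau_k\le i\}.$$
It is predictable and bounded by $2m<2^L$. Its blocks are the open intervals $(\tau_{k-1},\tau_k)$, the singletons $\{\tau_k\}$, and $(\tau_m,n]$. On the first kind $X_i''=X_i^{[\tau_{k-1}+1]}$, and on the second $X_i''=0$. Put
$$Y_i=X_i''\mathbf 1_{i\le\tau_m},\qquad Z_i=\sum_{l<i,\ b_l=b_i}Y_l,\qquad Q^2=\sum_{b<2m}R_b^2,\qquad W^2=\sum_iY_i^2.$$
The $Z_i$ are predictable. By the stopping rule, $|Z_i|\le1/p$ for all $i$, and $|R_b|\le1/p$ for $b<2m$.

Apply (4.5), given $\varepsilon$, to $\sum_{b<2m}s_bR_b$ with independent random signs $s_b$. By Jensen's inequality, restoring the term $b=2m$ can only increase the norm. Lemma 4.4 therefore gives $\sqrt p\,\|Q\|_p\le K\Gamma+1$. Moreover $W^2=Q^2-2\sum_iZ_iY_i$, so (4.4) with exponent $p/2$ gives
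$$\|W\|_p^2\le\|Q\|_p^2+\frac K{\sqrt p}\|W\|_p.$$
Hence $\sqrt p\,\|W\|_p\le\sqrt p\,\|Q\|_p+K\le K\Gamma$. By (4.4) again, $\|\sum v_iY_i\|_p\le K\Gamma$. Outside $E$ we have $f^v=\sum v_iX_i'+\sum v_iY_i$. Lemma 4.4 and (4.8) then give $\|f^v\|_p\le K\Gamma+\frac12\|f^v\|_p$, as required.

It remains to treat a general $U$. Fix signs $s_i$, and let $J=\{i:s_i=-1\}$. For $\theta\in[0,1]$, the sum $\sum_S\theta^{|S\cap J|}g_S$ is an average of conditional expectations of $U$: integrate out each $T_i$, $i\in J$, independently with probability $1-\theta$. Lemma 2.1, with evaluation at $\theta=-1$, gives $\|\sum_Ss_Sg_S\|_p\le(4e)^d\|U\|_p$. This operation is an involution, so the two norms may also be exchanged. Averaging over the signs, and applying the first part of the proof given the $T_i$, we get
$$\|U^v\|_p\le(4e)^d\Big\|\sum_Sv_{\max S}\,\varepsilon_Sg_S\Big\|_p\le(4e)^dK\Gamma\Big\|\sum_S\varepsilon_Sg_S\Big\|_p\le(4e)^{2d}K\Gamma\|U\|_p.\qquad\square$$

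The same factor controls every martingale with the conditional laws of $U$. By Theorem 4.1, the next bound is also optimal up to a factor $K^d$.

**Corollary 4.5.** *Let $(\mathcal G_i)$ be a filtration such that $T_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Let $(\eta_i)$ be adapted, with $\eta_i$ and $X_i$ having the same law given $\mathcal G_{i-1}$. Then $\|\sum\eta_i\|_p\le K^d\lambda_d(p)\|U\|_p$ for all $p\ge2$.*

**Proof.** Let $(T_i')$ be a copy of $(T_i)$ independent of $\mathcal G_n$, and let $\tilde X_i$ be $X_i$ with $T_i$ replaced by $T_i'$. Hitczenko's inequality, for the filtration $\mathcal G_i\vee\sigma(T_1',\dots,T_i')$ and the $\sigma$-field $\mathcal G_n$, gives $\|\sum\eta_i\|_p\le K\|\sum\tilde X_i\|_p$.

Now $V=\sum_S\sum_{i\in S}g_S(T_{S\setminus\{i\}},T_i')$ is a degenerate statistic of order $d$ in $T_1,T_1',\dots,T_n,T_n'$, and its increment at $T_i'$ is $\tilde X_i$. So $\sum\tilde X_i$ is the average of two transforms of $V$, and its norm is at most $\beta_d(p)\|V\|_p$.

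Finally, replace each $T_i$ in $U$ by $T_i'$, independently with probability $\theta$, and average over these choices. The result is a polynomial $\Phi(\theta)$ of degree at most $d$, of norm at most $\|U\|_p$ on $[0,1]$, with $\Phi'(0)=V-dU$. By Lemma 2.1, $\|V\|_p\le((4e)^d+d)\|U\|_p$. □

## 5. The Poisson framework

The gap of Section 3 is also present for the double integrals of [12, Section 4], where the order is imposed by time. Let $\tilde N$ be a compensated Poisson process with continuous compensator $\Lambda$. For a bounded Borel function $f$ on $\{0\le x<y\le t\}$, let
$$Z_t=\int_0^t\int_0^{y-}f(x,y)\,d\tilde N_x\,d\tilde N_y.$$
Take $(\mathcal X,\mu)=([0,t],d\Lambda)$. Let $g$ be the symmetric extension of $f$, vanishing on the diagonal, and let $g^\downarrow=g\mathbf 1_{\xi_1>\xi_2}$. Then $N_u(g^\downarrow)$ is, up to constants, the threshold of [12, Theorem 4.2]. For inequalities in terms of symmetric kernels, see [2].

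**Theorem 5.1.** *For $u\ge2$, $N_u(g^\downarrow)\le(\pi^{-1}\log u+K)N_u(g)$. For the process of unit rate and every integer $u\ge2$, there are $t$ and $f$ such that*
$$N_u(g)\le5u,\qquad\mathbb P(|Z_t|\ge11u)\le e^{-u},\qquad N_u(g^\downarrow)\ge u\log u.$$

**Proof.** The upper bound for $d=2$ in Theorem 3.1 applies unchanged, with $\tau(x)=x$. For the example, let $m=u$ and cut $[0,2mM]$ into intervals $w$ of length $M$, named $x_1,y_1,\dots,x_m,y_m$. Let $e_w=M^{-1/2}\mathbf 1_w$ and
$$g=\sum_{i,j}H_{ij}(e_{y_i}\otimes e_{x_j}+e_{x_j}\otimes e_{y_i}).$$
As before, $D\ge\log u$, and $N_u(g)\le\pi\sqrt2\,u$ for large $M$. The integral $Z_t$ is the form (3.4) in $2m$ independent standardized Poisson variables. These converge in law to standard normal variables as $M\to\infty$. The strict inequality (3.5) holds for the limit, and hence for large $M$. □

## 6. Concluding Remarks

The inequalities of [12] are not contradicted, and they do contain the decoupled inequality of [9]. For identically distributed variables and a single symmetric kernel $k$, one has $D\le(n-1)\|k\|_{L^2\to L^2}=D_*$, so the gap of Theorem 3.1 does not arise at order two in that case. Note also that Theorem 3.1 concerns a prescribed ordering, whereas Theorem 4.1 covers every deterministic one. We have not considered orderings chosen adaptively from the observations.

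Theorem 4.2 shows that $\beta_d(p)=p^{o(1)}$ when $d=o(\log p)$, and that $\beta_d(p)$ is at least a fixed power of $p$ when $d$ is a suitable small multiple of $\log p$ and $p$ is large. For fixed $d\ge3$, Gaussian chaos is not extremal. Indeed, by Latała's theorem [15], the $L^p$ norm of a homogeneous multilinear Gaussian polynomial with symmetric kernel $g$ is comparable to $M_p(g)$, with constants depending only on $d$. Since $M_p(g^\downarrow)$ is unchanged by signs, Lemma 3.2 bounds the constant for such polynomials by $K_d(\log p)^{\lfloor d/2\rfloor}$.

We have not determined whether $\beta_d(p)/(\log p)^{d-1}$ has a limit as $p\to\infty$, even for $d=2$.
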